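# Nearly Optimum Multi-Decision Sequential Rules Without a Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix sequential probability ratio tests are known to minimize moments of the sample size to first order when the normalized log-likelihood ratios converge $r$-completely to positive constants. We prove optimality theorems that assume no such convergence. We introduce a mixture test in which each likelihood is weighted by a function of the probability that the test is still running. For two simple hypotheses with arbitrary dependence, it minimizes all tail probabilities of the sample size at once, up to a factor close to one and a logarithmic factor in the error probabilities. The order of the logarithmic factor is sharp. For multiple composite hypotheses, two polynomial growth conditions give near optimality for both power and exponential moments. For power moments they also suffice for the ordinary mixture test.

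## 1. Introduction

Suppose that $X_1,X_2,\dots$ are observed sequentially in order to choose between two simple hypotheses. For i.i.d. data, Wald and Wolfowitz [21] showed that the sequential probability ratio test (SPRT) minimizes both expected sample sizes among tests with no larger error probabilities. Lorden [12] obtained an analogue for finitely many hypotheses, accurate to within $o(1)$.

For dependent data, Lai [8] proved that the SPRT minimizes moments of the sample size to first order if the normalized log-likelihood ratio (LLR) converges $r$-quickly. Tartakovsky [18] extended this to several hypotheses. Our starting point is Tartakovsky [19], which treats composite hypotheses $\theta\in\Theta_i$, $i=0,\dots,N$. Given joint densities $p_{\theta,n}$ and a prior $\pi$, the matrix mixture SPRT (MMSPRT) of [19] accepts the $i$th hypothesis as soon as
$$
\frac{\int p_{\theta,n}\,\pi(d\theta)}{\sup_{\vartheta\in\Theta_j}p_{\vartheta,n}}\ge A_{ji}\qquad\text{for all } j\ne i. \tag{1}
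$$
By Theorem 5.2 of [19], this test minimizes the $r$th moment of the sample size to first order at each $\theta$. The assumptions are a strong law for the LLRs, with a common normalization and nonrandom limits, and an $r$-complete bound on their left tails. Theorem 4.2 of [19] is the counterpart for simple hypotheses.

Later work has addressed second-order optimality in multiple testing [11], Markov data [16], and general i.i.d. hypotheses [3, 15]. These results concern the expected sample size under a nonrandom information rate. Irle [7] allows arbitrary laws, but his criterion is a function of the terminal likelihood ratio.

The distribution of the sample size has also been studied. For two i.i.d. hypotheses, Lalitha and Javidi [10] found the optimal error exponents when a given deadline may be missed with exponentially small probability. Clerico et al. [2] and Forré [4] adapt one-sided tests to a given reward function or horizon. Ram and Ramdas [14] aggregate tests already known to have an optimal linear rate.

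In this paper we compare tests directly, without first computing the optimal sample size. We modify (1) into a *survival-weighted matrix SPRT* (SMSPRT) and improve the theorems of [19] in three ways.

1. **Simple hypotheses.** With no stability assumption, the SMSPRT satisfies a nonasymptotic optimality inequality for the whole distribution of the sample size (Theorem 4.1). The logarithmic loss in the error probabilities is necessary even for i.i.d. normal data (Theorem 3.1).
2. **Composite hypotheses.** The strong law and $r$-complete convergence are replaced by polynomial growth conditions (Theorem 5.2). First-order optimality follows if the optimal sample size varies regularly with the error levels, as it does in [19]. Otherwise it holds outside a set of levels of density zero, and no test can avoid such a set in general (Theorem 3.2).
3. **Stronger criteria.** For uniformly testable hypotheses, near optimality is uniform in $\theta$ and covers exponential moments and the maximal sample size (Theorems 5.3 and 5.4). Wald's SPRT is not optimal for exponential moments (Example 1).

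The SMSPRT also retains the conclusions of Theorems 4.2 and 5.2 of [19] under their original assumptions (Remark 4.1).

## 2. Problem formulation

Let $\mathscr F_n$ be generated by $X_1,\dots,X_n$ and, to allow randomization, an independent uniform variable. On $\mathscr F_n$ the laws $\mathsf P_\theta$, $\theta\in\Theta$, have positive, jointly measurable densities $p_{\theta,n}$ with respect to a $\sigma$-finite measure $\mu_n$. Write $\lambda_{\theta\vartheta}(n)=\log(p_{\theta,n}/p_{\vartheta,n})$.

The hypotheses are $\mathsf H_i:\theta\in\Theta_i$, $i=0,\dots,N$, where the $\Theta_i$ are disjoint and nonempty. The rest of $\Theta$ is an indifference zone. We assume that $\hat p_{j,n}=\sup_{\vartheta\in\Theta_j}p_{\vartheta,n}$ is measurable.

A test $\mathsf D=(T,d)$ consists of a stopping time $1\le T\le\infty$ and a decision $d$ made on $\{T<\infty\}$. For a matrix $\boldsymbol\alpha$ with entries in $(0,1)$, let
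$$
\mathbb C(\boldsymbol\alpha)=\Big\{\mathsf D:\ \sup_{\vartheta\in\Theta_j}\mathsf P_\vartheta(d=i)\le\alpha_{ji}\ \text{ for all } j\ne i\Big\},\qquad L=2+|\log\alpha_{\min}|,
$$
where $\alpha_{\min}=\min_{j\ne i}\alpha_{ji}$. Note that $e^{-L}<\alpha_{\min}/2$. Let $n_{\rm fix}(\boldsymbol\alpha)$ be the least $n$ for which this class contains a test with $T\equiv n$. The letter $C$ denotes constants that do not depend on $\boldsymbol\alpha$ or on time and may change from line to line.

A *cost* is a function $\phi(t)=\exp f(\log t)$, $t\ge1$, where $f$ is convex, $f(0)=0$, and $\rho x\le f(x)\le Ce^{Cx}$ for some $\rho>0$. The powers $t^r$ and the exponentials $e^{\gamma(t-1)}$, with $r,\gamma>0$, are costs. Convexity gives, for $t,u,y\ge1$ and $0<\zeta\le1$,
$$
\phi(t)\ge t^\rho,\qquad \phi(t^\zeta)\le\phi(t)^\zeta,\qquad \phi^{-1}(uy)\le u^{1/\rho}\phi^{-1}(y). \tag{2}
$$
With $\Delta_n=\phi(n+1)-\phi(n)$ we have
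$$
\mathsf E_\theta\phi(T)=1+\sum_{n\ge1}\Delta_n\mathsf P_\theta(T>n). \tag{3}
$$
Define
$$
\|T\|_{\theta,\phi}=\phi^{-1}(\mathsf E_\theta\phi(T)),\qquad V_{\theta,\phi}(\boldsymbol\alpha)=\inf_{\mathsf D\in\mathbb C(\boldsymbol\alpha)}\|T\|_{\theta,\phi}.
$$
For the two costs above, $\|T\|_{\theta,\phi}$ equals $(\mathsf E_\theta T^r)^{1/r}$ and $\gamma^{-1}\log\mathsf E_\theta e^{\gamma T}$, respectively. The tests in the infimum may be tailored to $\theta$ and $\phi$.

Consider a family of tests $\mathsf D(\boldsymbol\alpha)\in\mathbb C(\boldsymbol\alpha)$. It is *first-order optimal* for $(\theta,\phi)$ if
$$
\mathcal R(\boldsymbol\alpha)=\|T(\boldsymbol\alpha)\|_{\theta,\phi}/V_{\theta,\phi}(\boldsymbol\alpha)\to1 .
$$
As in [19], this limit is taken in the regime
$$
|\log\alpha_{ji}|\sim c_{ji}a,\qquad a\to\infty, \tag{4}
$$
with fixed $c_{ji}>0$. We reach it through the following property, which needs no relation among the $\alpha_{ji}$.

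**Definition 2.1.** The family is *nearly optimal* for $(\theta,\phi)$ if, for some $C$,
$$
\|T(\boldsymbol\alpha)\|_{\theta,\phi}\le(1+C/L)\,V_{\theta,\phi}(L^{-C}\boldsymbol\alpha)\qquad\text{whenever } L\ge C. \tag{5}
$$

Put $\boldsymbol\alpha(a)=(e^{-c_{ji}a})$ and $v(a)=V_{\theta,\phi}(\boldsymbol\alpha(a))$. Call $v$ *regular* if it is finite and
$$
\lim_{u\downarrow1}\limsup_{a\to\infty}v(ua)/v(a)=1.
$$
A regular $v$ grows at most polynomially. The optimal values found in [19] are regular, by condition (12) of that paper.

**Lemma 2.1.** *Suppose the family is nearly optimal for $(\theta,\phi)$.*

(i) *If $v$ is regular, then $\mathcal R(\boldsymbol\alpha)\to1$ under (4).*

(ii) *If $v$ grows at most polynomially and $0<\kappa<1$, then $\mathcal R(\boldsymbol\alpha(a))=1+O(a^{-\kappa})$ as $a\to\infty$ outside a set whose Lebesgue measure in $[1,A]$ is $O(A^\kappa\log^2A)$.*

*Proof.* (i) For each $u>1$, eventually $V_{\theta,\phi}(\boldsymbol\alpha)\ge v(a/u)$ and $V_{\theta,\phi}(L^{-C}\boldsymbol\alpha)\le v(ua)$. Apply (5) and let $u\downarrow1$.

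(ii) We use the idea of Borel's growth lemma (see [6]). For large $A$ and $a\in[A,2A]$, (5) gives $\mathcal R\le(1+C/A)\,v(a+w)/v(a)$ with $w=C\log A$. Since $v\ge1$ is nondecreasing,
$$
\int_A^{2A}\log\frac{v(a+w)}{v(a)}\,da\le\int_{2A}^{2A+w}\log v(a)\,da=O(\log^2A).
$$
The integrand is nonnegative, so it exceeds $A^{-\kappa}$ only on a set of measure $O(A^\kappa\log^2A)$. Take the union of these sets over dyadic $A$. ∎

## 3. Lower bounds for simultaneous optimality

Both the logarithmic slack and the exceptional set are unavoidable. The first bound reflects the familiar inflation of the level in repeated significance tests [17], but it applies to every test.

**Theorem 3.1.** *Let the $X_t$ be i.i.d. $\mathcal N(i,1)$ under $\mathsf H_i$, $i=0,1$. For every $c\ge1$ there is $c'>0$ such that the following holds for all small $\beta$. If a test has both error probabilities at most $\alpha$ and*
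$$
\mathsf P_1(T>n)\le c\inf_{\mathsf D'\in\mathbb C(\beta,\beta)}\mathsf P_1(T'>n)\qquad\text{for all } n,
$$
*then $\alpha\ge c'\beta|\log\beta|$.*

*Proof.* We may assume $\alpha\le\beta|\log\beta|$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Define $z$ by $\bar\Phi(z)=\beta$, so that $z^2\sim2|\log\beta|$. Consider integers $n\in[2z^2,3z^2]$, and put $W_n=X_1+\dots+X_n$ and $y_n=\sqrt n-z$. Then $y_n/\sqrt n>0.29$ and $y_n<0.74z$. Hence $\bar\Phi(y_n)\ge\alpha$ for small $\beta$.

One competitor accepts $\mathsf H_1$ at time $n$ if $W_n\ge z\sqrt n$ and otherwise never stops. It shows that $\mathsf P_1(T>n)\le c\bar\Phi(y_n)$. So the event $A_n=\{T\le n,d=1\}$ satisfies $\mathsf P_1(A_n^c)\le2c\bar\Phi(y_n)$.

Let $u=4\log(16c)$ and $E_n=\{u\le W_n-z\sqrt n\le u+1\}$. Using $\Phi'(y)\ge y\bar\Phi(y)$, we get for small $\beta$
$$
\mathsf P_1(E_n)\ge n^{-1/2}\Phi'(y_n-u/\sqrt n)\ge\tfrac14e^{u/4}\bar\Phi(y_n)=4c\bar\Phi(y_n),
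$$
$$
\mathsf P_0(E_n)\ge n^{-1/2}\Phi'\big(z+(u+1)/\sqrt n\big)\ge c_1\beta,
$$
where $c_1>0$ depends only on $c$. Thus $F_n=E_n\cap A_n$ carries at least half the $\mathsf P_1$-mass of $E_n$. The likelihood ratio varies by at most a factor $e$ on $E_n$, so $\mathsf P_0(F_n)\ge c_1\beta/(2e)$.

On $F_n\cap F_{n+k}$ we have $W_{n+k}-W_n\ge k/4-1$, and this increment is independent of $F_n$. Hence $\sum_{k\ge1}\mathsf P_0(F_n\cap F_{n+k})\le c_2\mathsf P_0(F_n)$ for an absolute constant $c_2$. The Cauchy–Schwarz inequality applied to $\sum_n\mathbf 1_{F_n}$ gives
$$
\alpha\ge\mathsf P_0\Big(\bigcup_nF_n\Big)\ge\frac{\sum_n\mathsf P_0(F_n)}{1+2c_2}\ge c'\beta|\log\beta|. \qquad∎
$$

**Theorem 3.2.** *There is a model with three parameter values and $n_{\rm fix}(\boldsymbol\alpha)=O(L)$ in which no family of tests is first-order optimal for the mean at every $\theta$.*

*Proof.* Let $\Theta_0=\{0\}$ and $\Theta_1=\{1,2\}$. The observations are independent and are constant except at the times $10^k$, $k\ge1$. At time $10^k$ we see $Y_k\in\{0,1,2\}$, which takes each value other than $\theta$ with probability $\epsilon_k=\exp(-10^k)$. Deciding by a single $Y_k$ shows that $n_{\rm fix}=O(L)$.

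Let $b_k=\epsilon_1\cdots\epsilon_k$, and set both error levels to $1.5b_k$. For $\theta=1,2$, the event $G_\theta=\{Y_1=\dots=Y_k=\theta\}$ has $\mathsf P_0(G_\theta)=b_k$ and $\mathsf P_\theta(G_\theta^c)<10^{-4}$. Accept $\mathsf H_1$ at time $10^k$ on $G_\theta$, and otherwise decide by $Y_{k+1}$. This test is in the class and has $\mathsf E_\theta T\le1.001\cdot10^k$.

For an arbitrary test in the class, let $q_\theta$ be the conditional probability of $\{T<10^{k+1},d=1\}$ given $G_\theta$. It does not depend on the true parameter. The constraint under $\mathsf P_0$ gives $q_1+q_2\le1.5$. So for some $\theta$,
$$
\mathsf P_\theta(T<10^{k+1})\le0.75+10^{-4}+1.5b_k<0.76,
$$
and $\mathsf E_\theta T\ge2.4\cdot10^k$. This is more than twice the optimum. ∎

## 4. Near optimality of the survival-weighted rule for simple hypotheses

### 4.1. The survival-weighted matrix SPRT

We define the test for a general $\Theta$ and a probability measure $\pi$ on it. Let
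$$
h(s)=\frac{L}{s\,(L+|\log s|)^2},\quad 0<s\le1,\qquad h(0)=\infty .
$$
Since $L>2$, the function $h$ is decreasing and $h\ge1/L$. It is continuous as a map into $(0,\infty]$, the product $sh(s)$ is increasing, and $\int_0^1h=1$. Decreasing functions with unit integral are known as calibrators of $p$-values [20]. We apply $h$ to the survival probability of the test itself.

For $B\in\mathscr F_n$, put
$$
g_n[B]=\int p_{\theta,n}\,h(\mathsf P_\theta(B))\,\pi(d\theta),\qquad
\Gamma_{i,n}[B]=\big\{\alpha_{ji}\,g_n[B]>2\hat p_{j,n}\ \text{ for all } j\ne i\big\}.
$$
The SMSPRT $\mathsf D_*=(T_*,d_*)$ is defined through its continuation events $B_n=\{T_*>n\}$. The event $B_0$ is the whole space, and $B_n$ is obtained from $B_{n-1}$ in two steps.

*Likelihood ratio step.* Put
$$
B_{n,0}=B_{n-1},\qquad B_{n,k+1}=B_{n,k}\setminus\bigcup_i\Gamma_{i,n}[B_{n,k}],\qquad B_{n,\infty}=\bigcap_kB_{n,k}.
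$$
On $B_{n,k}\setminus B_{n,k+1}$, stop at time $n$ and accept the least $i$ for which $\Gamma_{i,n}[B_{n,k}]$ occurs.

*Closing step.* Suppose some $i$ satisfies $\sup_{\vartheta\in\Theta_j}\mathsf P_\vartheta(B_{n,\infty})\le\alpha_{ji}/2$ for all $j\ne i$. Then stop on all of $B_{n,\infty}$, accept the least such $i$, and set $B_n=\varnothing$. Otherwise set $B_n=B_{n,\infty}$.

The weights $h(\mathsf P_\theta(B_{n,k}))$ are nonrandom. The test depends on $\boldsymbol\alpha$ and $\pi$, but not on any cost.

**Remark 4.1.** Since $h\ge1/L$, the SMSPRT almost surely stops no later than the MMSPRT with $A_{ji}=3L/\alpha_{ji}$. For simple hypotheses and uniform $\pi$, it also stops no later than the matrix SPRT with thresholds $3(N+1)L/\alpha_{ji}$. Under (4), the logarithms of these thresholds are asymptotic to $|\log\alpha_{ji}|$, as Theorems 4.2 and 5.2 of [19] require. By Lemma 4.1 below, both theorems therefore hold for the SMSPRT as well.

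### 4.2. Error probabilities and the continuation inequality

Both lemmas of this subsection hold for general $\Theta$. We use the convention $0\cdot\infty=0$.

**Lemma 4.1.** $\mathsf D_*\in\mathbb C(\boldsymbol\alpha)$.

*Proof.* Fix $\vartheta\in\Theta_j$ and $i\ne j$, and let $E_{n,k}=B_{n,k}\setminus B_{n,k+1}$. By Tonelli's theorem,
$$
\mathsf P_\vartheta(E_{n,k}\cap\{d_*=i\})\le\frac{\alpha_{ji}}2\int_{E_{n,k}}g_n[B_{n,k}]\,d\mu_n
=\frac{\alpha_{ji}}2\int\mathsf P_\theta(E_{n,k})\,h(\mathsf P_\theta(B_{n,k}))\,\pi(d\theta).
$$
As $h$ decreases, the last integrand is at most the integral of $h$ over $[\mathsf P_\theta(B_{n,k+1}),\mathsf P_\theta(B_{n,k})]$. For fixed $\theta$, these subintervals of $[0,1]$ have disjoint interiors. The sum over all $n$ and $k$ is therefore at most $\alpha_{ji}/2$. The closing step ends the test, so it contributes at most once, and by at most $\alpha_{ji}/2$. ∎

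**Lemma 4.2.** *For every $i$ and every $A\in\mathscr F_n$ with $A\subset B_n$,*
$$
\int\mathsf P_\theta(A)\,h(\mathsf P_\theta(B_n))\,\pi(d\theta)\le\sum_{j\ne i}\frac2{\alpha_{ji}}\int_A\hat p_{j,n}\,d\mu_n. \tag{6}
$$

*Proof.* We may assume $B_n\ne\varnothing$, so that $B_n=B_{n,\infty}$. On this event no $\Gamma_{i,n}[B_{n,k}]$ occurs. Hence $g_n[B_{n,k}]\le\sum_{j\ne i}2\hat p_{j,n}/\alpha_{ji}$ for every $k$. By monotone convergence, $g_n[B_{n,k}]\uparrow g_n[B_n]$. Integrate over $A$. ∎

### 4.3. Optimality of the sample size distribution

In this subsection $\Theta=\{0,\dots,N\}$, $\Theta_i=\{i\}$, and $\pi$ is uniform. The laws $\mathsf P_i$ are arbitrary. Put $c_N=2N(N+1)^2$.

**Theorem 4.1.** *Let $m\ge1$, $0<\varepsilon<1$, and $\eta=\varepsilon/(c_N(m+1)^2L)$. For every $\mathsf D\in\mathbb C(\eta\boldsymbol\alpha)$ and all $i$ and $n$,*
$$
\mathsf P_i(T_*>n)\le\max\Big\{\frac{\mathsf P_i(T>n)}{1-\varepsilon},\ e^{-mL}\Big\}. \tag{7}
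$$
*Moreover, $T_*\le n_{\rm fix}(\eta\boldsymbol\alpha)$. If $N=1$, then for every $\mathsf D\in\mathbb C(\varepsilon\boldsymbol\alpha/(32L))$,*
$$
\mathsf P_i(T_*>n)\le\frac{\mathsf P_i(T>n)}{1-\varepsilon}\qquad\text{for all } n \text{ and } i=0,1. \tag{8}
$$

*Proof.* Write $S=\mathsf P_i(B_n)$ and $S'=\mathsf P_i(T>n)$, and suppose $S>e^{-mL}$. Apply (6), with index $k$, to $A_k=B_n\cap\{T\le n,d=k\}$. Since $\mathsf P_j(A_k)\le\eta\alpha_{jk}$ for $j\ne k$, we get
$$
\mathsf P_i(A_k)\,h(S)\le2N(N+1)\eta.
$$
Sum over $k$ and use $1/h(S)\le(m+1)^2LS$. This gives $S-S'\le c_N\eta/h(S)\le\varepsilon S$, which proves (7).

Next take $T\equiv n=n_{\rm fix}(\eta\boldsymbol\alpha)$, if this is finite. By (7), $\mathsf P_j(B_n)<\alpha_{\min}/2$ for every $j$. If $B_n$ were nonempty, it would equal $B_{n,\infty}$ and the closing step would have applied. Hence $B_n=\varnothing$.

Finally, let $N=m=1$, so that $\eta=\varepsilon/(32L)$. If $B_n\ne\varnothing$, the closing step failed for both decisions. Then $\mathsf P_i(B_n)>\alpha_{\min}/2>e^{-L}$ for both $i$, and (7) reduces to (8). ∎

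By Theorem 3.1, no test satisfies (8) with $32L$ replaced by a quantity of smaller order.

**Theorem 4.2.** *If $N=1$, the SMSPRT is nearly optimal under both hypotheses for every cost. For general $N$, suppose that $V_{i,t^s}(\boldsymbol\alpha)\le e^{CL}$ for some $s>0$ and all $i$ and $\boldsymbol\alpha$. Then the SMSPRT is nearly optimal under every hypothesis for every power $t^r$.*

*Proof.* For $N=1$, use (8) with $\varepsilon=1/L$, followed by (3) and (2).

For general $N$, choose tests $\mathsf D_i\in\mathbb C(\boldsymbol\alpha/(2N+2))$ with $\mathsf E_iT_i^s\le e^{CL}$. By Markov's inequality, some $n\le e^{CL}$ satisfies $\mathsf P_i(T_i>n)\le\alpha_{\min}/2$ for all $i$. At time $n$, adopt the decision of the first of these tests to stop, and decide $0$ if none has stopped. This test belongs to $\mathbb C(\boldsymbol\alpha)$, so $n_{\rm fix}(\boldsymbol\alpha)\le e^{CL}$.

Theorem 4.1 now gives $T_*\le e^{C_1L}$ for some $C_1$. Apply (7) with $m=C_1r+1$ and $\varepsilon=1/L$. For large $L$ and every $\mathsf D\in\mathbb C(L^{-3}\boldsymbol\alpha)$, identity (3) yields
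$$
\mathsf E_iT_*^r\le(1-1/L)^{-1}\mathsf E_iT^r+e^{-L}.
$$
Since $\mathsf E_iT^r\ge1$, this implies (5). ∎

**Remark 4.2.** Suppose the lower bounds for the $r$th moment in [19, Corollary 3.1] are asymptotically attainable, possibly by a different test under each hypothesis. The optimal values are then regular. By Theorem 4.2 and Lemma 2.1(i), the SMSPRT attains all these bounds. Thus $r$-complete convergence is replaced by attainability, which is a necessary condition.

## 5. Near optimality of mixture rules for composite hypotheses

From now on, MMSPRT means the test (1) with $A_{ji}=1/\alpha_{ji}$. It belongs to $\mathbb C(\boldsymbol\alpha)$ by [19, Lemma 5.1].

### 5.1. A nonasymptotic comparison inequality

We measure the size of the model by a prior mass and a covering number, as is customary in Bayesian asymptotics [5].

**Definition 5.1.** Let $K_\theta(n,\delta)$ be the infimum of $M/\pi(U)$ over measurable sets $U\ni\theta$, events $G\in\mathscr F_n$, and nonempty sets $\Theta_j'\subset\Theta_j$ of at most $M$ points each, such that:

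- $\mathsf P_\vartheta(G^c)\le\delta$ for all $\vartheta\in U$;
- on $G$, $\ \frac12p_{\theta,n}\le p_{\vartheta,n}\le2p_{\theta,n}$ for all $\vartheta\in U$;
- on $G$, $\ \hat p_{j,n}\le2\max_{\vartheta\in\Theta_j'}p_{\vartheta,n}$ for all $j$.

For finite $\Theta$ and uniform $\pi$, we have $K_\theta\le|\Theta|^2$. The next lemma covers smooth models.

**Lemma 5.1.** *Let $\Theta\subset\mathbb R^l$ and $\pi\{\vartheta:|\vartheta-\theta|\le x\}\ge cx^l$ for $0<x\le1$. Let $H,R\ge1$ and $\Theta^R=\{\vartheta\in\Theta:|\vartheta-\theta|\le R\}$. Suppose $G\in\mathscr F_n$ satisfies $\mathsf P_\vartheta(G^c)\le\delta$ for $|\vartheta-\theta|\le1$. Suppose also that on $G$ the log-likelihood is $H$-Lipschitz on $\Theta^R$ and each $\hat p_{j,n}$ equals the supremum over $\Theta_j\cap\Theta^R$. Then*
$$
K_\theta(n,\delta)\le c^{-1}(10RH^2)^l.
$$

*Proof.* Let $U$ be the ball of radius $1/(2H)$ about $\theta$. Let $\Theta_j'$ be a maximal $1/(2H)$-separated subset of $\Theta_j\cap\Theta^R$. A volume comparison gives $M\le(5RH)^l$. The likelihood bounds hold because $e^{1/2}<2$. ∎

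**Theorem 5.1.** *Let $0<\delta,\varepsilon<1$, $K=48N(N+1)K_\theta(n,\delta)$, and $\mathsf D\in\mathbb C(\eta\boldsymbol\alpha)$. If*
$$
\eta\le\frac{\varepsilon L}{K(L+|\log\delta|)^2},
$$
*then*
$$
\mathsf P_\theta(T_*>n)\le\max\Big\{\frac{\mathsf P_\theta(T>n)}{1-\varepsilon},\ \frac{2\delta}\varepsilon\Big\}. \tag{9}
$$
*If instead $\eta\le\delta/K$, then (9) holds for the MMSPRT.*

*Proof.* Write $S=\mathsf P_\theta(B_n)$ and $S'=\mathsf P_\theta(T>n)$, and suppose $S>2\delta/\varepsilon$. Take $U$, $G$ and $\Theta_j'$ as in Definition 5.1, and put $A_i=B_n\cap G\cap\{T\le n,d=i\}$.

For $\vartheta\in U$ we have $\mathsf P_\vartheta(A_i)\ge\mathsf P_\theta(A_i)/2$ and $\mathsf P_\vartheta(B_n)\le2S+\delta\le3S$. Since $h$ decreases and $sh(s)$ increases, $h(\mathsf P_\vartheta(B_n))\ge h(S)/3$. Also, for $j\ne i$,
$$
\int_{A_i}\hat p_{j,n}\,d\mu_n\le2\sum_{\vartheta\in\Theta_j'}\mathsf P_\vartheta(d=i)\le2M\eta\alpha_{ji}.
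$$
Thus (6) gives $\pi(U)\,\mathsf P_\theta(A_i)\,h(S)\le24NM\eta$. Sum over $i$ and take the infimum in Definition 5.1 to obtain
$$
S-S'-\delta\le\frac{K\eta}{2h(S)}\le\frac{K\eta(L+|\log\delta|)^2}{2L}\,S\le\frac{\varepsilon S}2 .
$$
As $\delta<\varepsilon S/2$, this proves (9).

For the MMSPRT, definition (1) shows that (6) holds on its continuation event with $h\equiv1$. The same argument gives $S-S'-\delta\le K\eta/2\le\delta$. Again $S-S'\le\varepsilon S$. ∎

The survival weights reduce the factor $1/\delta$ lost in the error probabilities to a power of $|\log\delta|$. This is what allows control of exponentially small tails.

### 5.2. Optimality without a law of large numbers

Fix $\theta\in\Theta$, possibly in the indifference zone, and a cost $\phi$.

**A1** (*Polynomial complexity*). $K_\theta(n,\phi(t)^{-2})\le t^C$ for all integers $1\le n<t$.

**A2** (*Polynomial testability*). For some $p>1$, $V_{\theta,\phi^p}(\boldsymbol\alpha)\le L^C$ for all $\boldsymbol\alpha$.

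For example, let $\Theta\subset\mathbb R^l$ be bounded, let $\pi$ be as in Lemma 5.1, and let $H_n$ be an $\mathscr F_n$-measurable Lipschitz constant of the log-likelihood. By Lemma 5.1 and Markov's inequality, A1 holds for all powers as soon as $\sup_\vartheta\mathsf E_\vartheta H_n^b\le Cn^C$ for some $b>0$. For $\phi(t)=t^r$, condition A2 asks only that some tests have a moment of order greater than $r$ bounded by a power of $L$.

**Theorem 5.2.** *Assume A1 and A2. Then the SMSPRT is nearly optimal for $(\theta,\phi)$. If $\phi$ is a power, so is the MMSPRT. In either case, for each $0<\kappa<1$, the stopping time $T_\circ$ of the test satisfies*
$$
\|T_\circ\|_{\theta,\phi}=\big(1+O(a^{-\kappa})\big)\inf_{\mathsf D\in\mathbb C(\boldsymbol\alpha(a))}\|T\|_{\theta,\phi}
$$
*as $a\to\infty$ outside a set of density zero. If $v$ is regular, the test is first-order optimal under (4), with no exceptional set.*

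*Proof.* Let $S(n)=\mathsf P_\theta(T_\circ>n)$. By A1, the bound $\log\phi(t)\le Ct^C$, and Theorem 5.1, there is a constant $C_1$ with the following property. For all integers $t\ge L$ and $n<t$, for $\varepsilon\in\{1/L,1/2\}$, and for all $\mathsf D\in\mathbb C(t^{-C_1}\boldsymbol\alpha)$,
$$
S(n)\le\max\Big\{\frac{\mathsf P_\theta(T>n)}{1-\varepsilon},\ \frac{2}{\varepsilon\phi(t)^2}\Big\}. \tag{10}
$$
For the MMSPRT, this step uses that $\phi$ is a power.

Let $C_2$ be the exponent in A2. Put $\zeta=(p-1)/(2p)$ and $\sigma=\min\{1,(p-1)/2\}$. Fix $q>\max\{1,\,2C_2/\zeta,\,2/(\rho\sigma)\}$ and let $t_1=\lceil L^q\rceil$.

For $n<t_1$, use (10) with $t=t_1$ and $\varepsilon=1/L$. For every $\mathsf D\in\mathbb C(t_1^{-C_1}\boldsymbol\alpha)$ this gives
$$
1+\sum_{1\le n<t_1}\Delta_nS(n)\le\frac{\mathsf E_\theta\phi(T)}{1-1/L}+\frac{2L}{\phi(t_1)}. \tag{11}
$$

For each $n\ge t_1$ we use a separate competitor. Put $t=n+1$. If $L$ is large, A2 provides, for every such $t$, a test $\mathsf D'\in\mathbb C(t^{-C_1}\boldsymbol\alpha)$ with
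$$
\|T'\|_{\theta,\phi^p}\le2(L+C_1\log t)^{C_2}\le t^\zeta .
$$
By Markov's inequality and (2),
$$
\mathsf P_\theta(T'>n)\le\phi(t^\zeta)^p/\phi(t)^p\le\phi(t)^{-(p+1)/2}.
$$
So (10) with $\varepsilon=1/2$ gives $S(n)\le4\phi(n+1)^{-1-\sigma}$. Therefore
$$
\sum_{n\ge t_1}\Delta_nS(n)\le4\int_{\phi(t_1)}^\infty y^{-1-\sigma}\,dy=\frac4{\sigma\,\phi(t_1)^{\sigma}}. \tag{12}
$$

We have $\phi(t_1)\ge\phi(t_1)^\sigma\ge L^2$ and $\mathsf E_\theta\phi(T)\ge1$. Adding (11) and (12) yields
$$
\mathsf E_\theta\phi(T_\circ)\le(1+C/L)\,\mathsf E_\theta\phi(T)\qquad\text{for all }\mathsf D\in\mathbb C(L^{-C}\boldsymbol\alpha).
$$
By (2), this implies (5). Finally, $V_{\theta,\phi}\le V_{\theta,\phi^p}$ by Jensen's inequality, so $v$ grows at most polynomially and Lemma 2.1 applies. ∎

### 5.3. Uniform optimality

**A3** (*Uniform complexity*). $\sup_\theta K_\theta(n,e^{-t})\le t^C$ for all integers $1\le n<t$.

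**Theorem 5.3.** *Assume A3, and assume $n_{\rm fix}(\boldsymbol\alpha)\le L^{C_0}$ for all $\boldsymbol\alpha$. For every $m\ge1$ there is $C$ such that, for $L\ge C$, we have $T_*\le n_{\rm fix}(L^{-C}\boldsymbol\alpha)$ and*
$$
\mathsf P_\theta(T_*>n)\le\max\Big\{\frac{\mathsf P_\theta(T>n)}{1-1/L},\ e^{-L^m}\Big\} \tag{13}
$$
*for all $\theta\in\Theta$, all $n$, and all $\mathsf D\in\mathbb C(L^{-C}\boldsymbol\alpha)$. The SMSPRT is nearly optimal for every cost, with a constant in (5) that does not depend on $\theta$.*

*Proof.* Let $t=\lceil L^q\rceil$ with $q>\max\{m,C_0\}$. Theorem 5.1 with $\delta=e^{-t}$ and $\varepsilon=1/L$ gives (13) for $n<t$.

For large $L$, the number $n_1=n_{\rm fix}(L^{-C}\boldsymbol\alpha)$ is at most $(L+C\log L)^{C_0}<t$. Taking $T\equiv n_1$ gives $\sup_\theta\mathsf P_\theta(B_{n_1})\le e^{-L}$. As in Theorem 4.1, the closing step forces $B_{n_1}=\varnothing$. So $T_*\le n_1$, and (13) is trivial for $n\ge t$.

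In particular, $T_*\le L^{C_0+1}$ for large $L$. Given a cost $\phi$, choose $m$ such that $\phi(L^{C_0+1})e^{-L^m}\le1/L$ for large $L$. Then (13), (3) and (2) give (5). ∎

### 5.4. The optimal exponential moments

Under a large deviation principle, the optimal value can be computed explicitly.

**A4** (*Large deviations*). There are $\mathscr F_n$-measurable vectors $Y_n\in\mathbb R^k$ and functions $J_\theta:\mathbb R^k\to[0,\infty]$ with the following properties, where $J_\Lambda=\inf_{\vartheta\in\Lambda}J_\vartheta$.

(a) For each pair $\theta,\vartheta$ there is a continuous function $\ell_{\theta\vartheta}$ such that $n^{-1}\lambda_{\theta\vartheta}(n)-\ell_{\theta\vartheta}(Y_n)\to0$ uniformly over sample paths.

(b) $\liminf_n n^{-1}\log\mathsf P_\theta(Y_n\in O)\ge-\inf_OJ_\theta$ for every $\theta$ and every open $O$.

(c) If $\Lambda$ is a singleton or one of the $\Theta_j$, then $J_\Lambda$ has compact sublevel sets and, for every closed $F$,
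$$
\limsup_n n^{-1}\log\sup_{\vartheta\in\Lambda}\mathsf P_\vartheta(Y_n\in F)\le-\inf_FJ_\Lambda .
$$

(d) The function $\tau(y)=\min_i\max_{j\ne i}c_{ji}/J_{\Theta_j}(y)$ is bounded.

**Theorem 5.4.** *Assume A3, A4 and (4). For every $\theta\in\Theta$ and $\gamma>0$,*
$$
\lim\frac1a\log\mathsf E_\theta e^{\gamma T_*}=\lim\frac1a\log\inf_{\mathsf D\in\mathbb C(\boldsymbol\alpha)}\mathsf E_\theta e^{\gamma T}=\chi,\qquad \chi=\sup_y\,(\gamma-J_\theta(y))^+\,\tau(y).
$$

For a single deadline, the argument is the usual one for tests with a rejection option (cf. [10]). Theorem 5.3 lets one test meet all deadlines.

*Proof. Lower bound.* Fix $y$ with $J_\theta(y)<\gamma$ and $0<t<\tau(y)$, and let $n=\lfloor ta\rfloor$. For each $i$ there are $j\ne i$ and $\vartheta_i\in\Theta_j$ with $tJ_{\vartheta_i}(y)+3\sigma<c_{ji}$, where $\sigma>0$ is common to all $i$. Choose an open $O\ni y$ on which every $t\ell_{\theta\vartheta_i}$ oscillates by at most $\sigma$. By (a) and (b), for large $a$ and every test in the class,
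$$
\mathsf P_\theta(T\le n,d=i\mid Y_n\in O)\le e^{\sigma a+o(a)}\frac{\alpha_{ji}}{\mathsf P_{\vartheta_i}(Y_n\in O)}\le e^{-\sigma a}.
$$
Hence $\mathsf P_\theta(T>n)\ge\frac12\mathsf P_\theta(Y_n\in O)$. By (b),
$$
\log\mathsf E_\theta e^{\gamma T}\ge ta(\gamma-J_\theta(y))-o(a).
$$
Take the supremum over $t$ and $y$. If no such pair exists, then $\chi=0$ and the bound is trivial.

*Upper bound.* Fix $t>0$, $u>1$ and $x>0$. Let $F_{ji}^x$ be the open $x$-neighborhood of the compact set $\{tJ_{\Theta_j}\le uc_{ji}\}$. At time $n=\lfloor ta\rfloor$, accept the least $i$ such that $Y_n\notin F_{ji}^x$ for all $j\ne i$. If there is none, never stop. By (c), the error probabilities are at most $e^{-uc_{ji}a+o(a)}$. So for each $C$ this test eventually lies in $\mathbb C(L^{-C}\boldsymbol\alpha)$.

The test fails to stop exactly when $Y_n\in F^x=\bigcap_i\bigcup_{j\ne i}F_{ji}^x$. The closures of the $F^x$ are compact and decrease to $\{\tau\ge t/u\}$ as $x\downarrow0$. If $t>u\sup\tau$, then $F^x$ is empty for small $x$. It follows that $n_{\rm fix}=O(L)$. Hence Theorem 5.3 applies, and $T_*\le t_0a$ for some $t_0$.

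For arbitrary $t$, combine (13) for $m=2$ with (c). Then let $x\downarrow0$, using compactness and the lower semicontinuity of $J_\theta$. This gives
$$
\limsup\frac1a\log\big[e^{\gamma ta}\,\mathsf P_\theta(T_*>ta)\big]\le\sup_{y:\,\tau(y)\ge t/u}t(\gamma-J_\theta(y))\le u\chi .
$$
Finally, for $\varepsilon>0$,
$$
\mathsf E_\theta e^{\gamma T_*}\le e^{\gamma\varepsilon a}\Big[1+\sum_{1\le k\le t_0/\varepsilon}e^{\gamma k\varepsilon a}\,\mathsf P_\theta(T_*>k\varepsilon a)\Big].
$$
So the upper limit in the theorem is at most $\gamma\varepsilon+u\chi$. Let $\varepsilon\downarrow0$ and $u\downarrow1$. ∎

## 6. Examples

### 6.1. Example 1: Exponential moments for a signal in Gaussian noise

As in [19, Section 6.1], let $X_n=\theta S_n+\xi_n$, where $S_n$ is a known signal and $\xi_n$ is Gaussian autoregressive noise with known parameters. Whitening gives independent $\widetilde X_n\sim\mathcal N(\theta\widetilde S_n,1)$. Assume $n^{-1}\sum_{t\le n}\widetilde S_t^2\to Q^2\in(0,\infty)$. Let $\Theta$ be a compact interval or a finite set, let $\pi$ be uniform, and let the $\Theta_j$ be closed.

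The statistic $Y_n=(nQ^2)^{-1}\sum_{t\le n}\widetilde S_t\widetilde X_t$ is normal, with mean $\theta(1+o(1))$ and variance $(1+o(1))/(nQ^2)$. The log-likelihood is affine in $Y_n$, up to a term free of $\theta$, and has Lipschitz constant at most $Cn(1+|Y_n|)$. Normal tail bounds therefore give A3, and they give A4 with $J_\theta(y)=Q^2(y-\theta)^2/2$. By Theorem 5.4,
$$
\chi=\sup_y\Big(\frac{2\gamma}{Q^2}-(y-\theta)^2\Big)^+\min_i\max_{j\ne i}\frac{c_{ji}}{\operatorname{dist}(y,\Theta_j)^2}.
$$

Now take i.i.d. $\mathcal N(\theta,1)$ data, $\Theta=\{0,1\}$, and both error levels $e^{-a}$. At $\theta=1$ the supremum is attained on $[1/2,1]$. Putting $s=1/y$ gives
$$
\chi=\max_{1\le s\le2}\,[2\gamma s^2-(s-1)^2]=\begin{cases}2\gamma/(1-2\gamma),&\gamma\le1/4,\\ 8\gamma-1,&\gamma\ge1/4,\end{cases}
$$
and the maximizer exceeds $1$.

Let $T$ be the SPRT with boundaries $\pm a(1+o(1))$. Under the mean $\mu=(1+s^{-2})/2$, $s>1$, we have $\mathsf E_\mu T\sim2s^2a$. A change of measure, Jensen's inequality and Wald's identity give $\log\mathsf E_1e^{\gamma T}\ge(\gamma-(1-\mu)^2/2)\,\mathsf E_\mu T$. Hence
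$$
\liminf\frac1a\log\mathsf E_1e^{\gamma T}\ge\sup_{s>1}\Big[2\gamma s^2-(s-1)^2\Big(\frac{s+1}{2s}\Big)^2\Big]>\chi .
$$
So the SPRT is not first-order optimal for any $\gamma>0$, and the supremum is infinite for $\gamma>1/8$. The SMSPRT is first-order optimal for every $\gamma$.

### 6.2. Example 2: Autoregression with a possible unit root

Let $X_0=0$ and $X_t=\theta X_{t-1}+w_t$, where the $w_t$ are i.i.d. standard normal. Take $\Theta=[-1,1]$, uniform $\pi$, and closed $\Theta_j$. The case $|\theta|<1$ is treated in [19, Section 6.2].

Put $\Sigma_n=\sum_{t\le n}X_{t-1}^2$ and $U_n=\sum_{t\le n}X_{t-1}w_t$. The least squares estimator is $\hat\theta_n=\theta+U_n/\Sigma_n$, and
$$
\lambda_{\theta\vartheta}(n)=(\theta-\vartheta)U_n+\tfrac12(\theta-\vartheta)^2\Sigma_n .
$$
Under $\mathsf P_1$ we have $\mathsf E_1U_n^2\le n^2$. By Donsker's theorem, $\Sigma_n/n^2\Rightarrow Z=\int_0^1W(t)^2dt$, where $W$ is a standard Brownian motion. Since $Z$ is nondegenerate, no normalization of the LLR converges to a positive constant, and the optimality theorems of [19] do not apply.

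We check the assumptions of Theorem 5.3. The log-likelihood has Lipschitz constant at most $2\sum_{k\le n}X_k^2$. For $n<t$,
$$
\mathsf P_\theta\Big(\max_{k\le n}|X_k|>2t\Big)\le2te^{-2t}\le e^{-t},
$$
so A3 follows from Lemma 5.1. The martingales $\exp(\pm xU_n-x^2\Sigma_n/2)$ give
$$
\mathsf P_\theta\big(\pm(\hat\theta_n-\theta)\ge x,\ \Sigma_n\ge y\big)\le e^{-x^2y/2},\qquad x,y>0. \tag{14}
$$
Also $\mathsf E_\theta[e^{-X_t^2}\mid\mathscr F_{t-1}]\le3^{-1/2}$, whence $\mathsf P_\theta(\Sigma_n<n/4)\le e^{n/4}3^{-(n-1)/2}$. Choosing the hypothesis nearest to $\hat\theta_n$ shows that $n_{\rm fix}=O(L)$. Thus Theorem 5.3 holds on all of $[-1,1]$.

Let $\delta_j=\operatorname{dist}(1,\Theta_j)$ and $b=\min_i\max_{j\ne i}2|\log\alpha_{ji}|/\delta_j^2$. We claim that under (4), for every $r>0$,
$$
\mathsf E_1T_*^r\sim\inf_{\mathsf D\in\mathbb C(\boldsymbol\alpha)}\mathsf E_1T^r\sim b^{r/2}\,\mathsf EZ^{-r/2}. \tag{15}
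$$
The right side corresponds to stopping when $\Sigma_n$ reaches $b$. That stopping rule is due to Lai and Siegmund [9] and was used for unit root tests in [13].

*Lower bound.* Let $n=\lfloor x\sqrt b\rfloor$. For each $i$, choose $j\ne i$ with $\delta_j^2b/2\le|\log\alpha_{ji}|$, and put $\vartheta=1-\delta_j\in\Theta_j$. A change of measure gives
$$
\mathsf P_1\big(T\le n,\ d=i,\ \lambda_{1\vartheta}(n)\le(1-\varepsilon)|\log\alpha_{ji}|\big)\le\alpha_{ji}^\varepsilon .
$$
Since $U_n/a\to0$ in probability, $\mathsf P_1(T\le n,\ \Sigma_n\le(1-2\varepsilon)b)\to0$ uniformly over the class. Letting $\varepsilon\downarrow0$ gives
$$
\liminf\ \inf_{\mathsf D}\mathsf P_1(T>x\sqrt b)\ge\mathsf P(Z^{-1/2}>x).
$$
Now integrate against $rx^{r-1}dx$ and apply Fatou's lemma.

*Upper bound.* Let $i$ attain the minimum defining $b$, and fix $u>1$. Consider the test that accepts $\mathsf H_i$ at time $n$ if $\Sigma_n\ge ub$ and $\hat\theta_n\ge1-\varepsilon$, and otherwise never stops. For small $\varepsilon$, (14) bounds its error probabilities by $\alpha_{ji}^{\sqrt u}$. Theorem 5.3 and (14) then give $T_*=O(a)$ and, uniformly in $n$,
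$$
\mathsf P_1(T_*>n)\le(1+o(1))\,\mathsf P_1(\Sigma_n<ub)+O(e^{-ca})
$$
for some $c>0$.

Split time into blocks of length $k=\lceil\sqrt{ub}\rceil$. By Anderson's inequality [1], shifting a centered Gaussian vector cannot increase the probability of a centered ball. Given the past, the sum of squares over a block is therefore below $ub$ with probability at most $\mathsf P_1(\Sigma_{k+1}<ub)$, which tends to $\mathsf P(Z<1)<1$. Hence $\mathsf P_1(\Sigma_n<ub)\le Ce^{-cn/\sqrt b}$. Dominated convergence gives
$$
\limsup b^{-r/2}\,\mathsf E_1T_*^r\le u^{r/2}\,\mathsf EZ^{-r/2}<\infty .
$$
Letting $u\downarrow1$ proves (15).

By Theorem 5.2, the MMSPRT also attains (15).

### 6.3. Example 3: A heavy-tailed delay

Let the observations be blank up to a random time $\nu$ and i.i.d. $\mathcal N(i,1)$ afterwards under $\mathsf H_i$, $i=0,1$. Let $\nu$ have the same law under both hypotheses, with $\mathsf P(\nu>n)\sim1/(n\log n)$. Take both error levels equal to $e^{-a}$.

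The strong law holds with information number $1/2$. So every test in the class has $\mathsf E_iT\ge2a(1+o(1))$, by [19, Corollary 3.1]. The SPRT has infinite mean, because it waits beyond $\nu$.

The lower bound is nevertheless attainable. Decide arbitrarily if $\nu>e^a$, and otherwise run the SPRT with boundaries $\pm(a+\log2)$. For large $a$ this test is in the class, and its mean waiting time is $O(\log a)$. By Remark 4.2, the SMSPRT has $\mathsf E_iT_*\sim2a$.

## 7. Concluding remarks

1. Conditions A1 and A2 are not formally implied by the assumptions of [19, Theorem 5.2]. By Remark 4.1, the SMSPRT is covered under either set of assumptions. We have not extended the results of [19] on the adaptive matrix SPRT.

2. Under the assumptions of Theorem 5.3 we may take the supremum over $\theta$ in (5). The proof of Lemma 2.1 applies unchanged to $\sup_\theta V_{\theta,\phi}$. Hence, for each cost, the SMSPRT is first-order minimax along $\boldsymbol\alpha(a)$ outside a set of density zero.

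3. The weights of the SMSPRT do not depend on the data, but they require the survival probabilities of the test under each $\theta$. How to compute them efficiently for strongly dependent models is left open.

## References

[1] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proceedings of the American Mathematical Society* **6** (1955), 170–176.

[2] E. Clerico, T. Wegel, I. Azangulov and P. Rebeschini, Time-sensitive anytime-valid testing, arXiv:2605.06521 (2026).

[3] R. Degenne and G. Serré, The optimal rates of sequential testing and bandit identification, arXiv:2612.05673 (2026).

[4] P. Forré, The type-II error of test supermartingales: e-power versus the Chernoff–Stein exponent, arXiv:2609.27765 (2026).

[5] S. Ghosal, J. K. Ghosh and A. W. van der Vaart, Convergence rates of posterior distributions, *Annals of Statistics* **28** (2000), 500–531.

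[6] W. K. Hayman, *Meromorphic Functions*, Clarendon Press, Oxford, 1964.

[7] A. Irle, Extended optimality of sequential probability ratio tests, *Annals of Statistics* **12** (1984), 380–386.

[8] T. L. Lai, Asymptotic optimality of invariant sequential probability ratio tests, *Annals of Statistics* **9** (1981), 318–333.

[9] T. L. Lai and D. Siegmund, Fixed accuracy estimation of an autoregressive parameter, *Annals of Statistics* **11** (1983), 478–485.

[10] A. Lalitha and T. Javidi, On error exponents of almost-fixed-length channel codes and hypothesis tests, arXiv:2012.00077 (2020).

[11] J. Liu and Y. Song, Sequential multiple testing: a second-order asymptotic analysis, arXiv:2603.04685 (2026).

[12] G. Lorden, Nearly-optimal sequential tests for finitely many parameter values, *Annals of Statistics* **5** (1977), 1–21.

[13] K. Nagai, Y. Nishiyama and K. Hitomi, Sequential test for unit root in AR(1) model, KIER Discussion Paper 1003, Kyoto University, 2018.

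[14] A. Ram and A. Ramdas, Optimal sequential tests yield log-optimal e-processes, arXiv:2605.12720 (2026).

[15] A. Ramdas, A complete characterization of sequential testability and change detectability in i.i.d. models, arXiv:2609.05752 (2026).

[16] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik, Asymptotically optimal sequential testing with Markovian data, arXiv:2602.17587 (2026).

[17] D. Siegmund, *Sequential Analysis: Tests and Confidence Intervals*, Springer, New York, 1985.

[18] A. G. Tartakovsky, Asymptotic optimality of certain multihypothesis sequential tests: non-i.i.d. case, *Statistical Inference for Stochastic Processes* **1** (1998), 265–295.

[19] A. G. Tartakovsky, Nearly optimum properties of certain multi-decision sequential rules for general non-i.i.d. stochastic models, arXiv:2405.00928 (2024).

[20] V. Vovk and R. Wang, E-values: calibration, combination and applications, *Annals of Statistics* **49** (2021), 1736–1754.

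[21] A. Wald and J. Wolfowitz, Optimum character of the sequential probability ratio test, *Annals of Mathematical Statistics* **19** (1948), 326–339.
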